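# On the Existence of Interim Envy-Free Lotteries: EXP-Completeness with Three Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

A lottery over allocations of indivisible items is *interim envy-free* (iEF) if no agent, after seeing her own bundle, expects another agent's bundle to be better. For additive valuations, deciding whether such a lottery exists is known to be NP-hard. We ask how complicated an iEF lottery may have to be, and whether its existence can be certified concisely.

We prove that the existence problem is EXP-complete for every fixed number $n\ge3$ of agents, when values are encoded in binary. With three agents and $m$ items, its deterministic time complexity is $2^{\Theta(m)}$ up to factors polynomial in the input length, without any complexity assumption. Some three-agent instances have iEF lotteries, but only ones that use $2^{\Omega(m)}$ allocations and probabilities as small as $2^{-2^{\Omega(m)}}$. The proofs force the bundles of the agents to be their views in a secure three-party computation.

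When the number of agents is unbounded, the problem is EXP-complete for 0/1 valuations, and EXP-hard to approximate within any factor better than $2/3$ for polynomially bounded values. For a fixed number of agents, we give a polynomial-time algorithm for 0/1 valuations and an approximation scheme for all additive valuations.

## 1 Introduction

When indivisible items are distributed by a public lottery, an agent can judge fairness at three moments: before the draw, after learning her own bundle, and after learning everything. The second moment gives rise to interim envy-freeness. The notion goes back to Palfrey and Srivastava [16], and Caragiannis, Kanellopoulos, and Kyropoulou [6] brought it to computational fair division. It is stronger than ex-ante envy-freeness, it guarantees proportionality in every outcome, and it is sometimes attainable when envy-freeness is not.

At the other two moments, small lotteries suffice. An ex-post envy-free lottery can be replaced by a single allocation. By Carathéodory's theorem, an ex-ante envy-free lottery for $n$ agents can be replaced by one that uses at most $n^2+1$ of its allocations. One may therefore expect the intermediate notion to need only small lotteries too. The next example shows why this is not obvious.

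**Example 1.1.** Consider the following variant of an instance in [6]. Three agents value the items $(a,b,c)$ at $(2,3,0)$, $(0,3,2)$, and $(1,1,1)$, respectively. Write $a$-$c$-$b$ for the allocation that gives $a$, $c$, $b$ to agents 1, 2, 3. In this allocation, agents 1 and 2 both envy agent 3.

An iEF lottery can use $a$-$c$-$b$ only if agent 1, when she holds $a$, is unsure who holds $b$. So it must also use $a$-$b$-$c$. For the sake of agent 2, it must also use $b$-$c$-$a$. The uniform lottery over these three allocations is indeed iEF.

Thus one allocation can require two others, and these may in turn require more. *How far can such requirements propagate, and how hard is it to tell whether they can all be met?* We show that they can carry out an arbitrary exponential-time computation.

### 1.1 Overview and significance of our results

Throughout, valuations are additive and all items must be allocated. Let iEF-EXISTENCE be the problem of deciding whether an instance, with non-negative integer values encoded in binary, has an iEF lottery. For two agents, this is equivalent to the existence of a proportional allocation [6], and is hence NP-complete. To our knowledge, NP-hardness was the strongest known lower bound for any number of agents.

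Our main result is that a third agent makes the problem EXP-complete, even if the three agents agree on the value of all but six items (Theorem 5.1). The problem is therefore provably outside P, and outside NP unless NP = EXP. The reduction has linear size, which gives an unconditional lower bound of $2^{\Omega(m)}$ on the deterministic running time. Solving the full linear program (Theorem 3.1) is thus optimal for three agents, up to the constant in the exponent.

The lotteries themselves can be equally complicated. With three agents, exponential support and doubly exponentially small probabilities can be unavoidable (Theorem 5.2). Both bounds match Theorem 3.1 up to the constant in the top exponent. Describing the lottery implicitly does not help: unless EXP = BPP, one cannot sample from an iEF lottery in polynomial time, even when one is promised to exist (Theorem 5.3).

These instances use exponentially large values and exact comparisons. With many agents, either feature can be dropped. The problem is EXP-complete for 0/1 valuations (Theorem 6.2). For polynomially bounded values, it is EXP-hard to distinguish instances that have an iEF lottery from those in which no lottery is iEF within a factor better than $2/3$ (Theorem 6.4). Both results need many agents. For fixed $n$, the 0/1 case is in P (Theorem 3.2) and the general case has an approximation scheme (Theorem 3.3).

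The main difficulty is to control what the agents know. A reduction must add items that verify a computation, but every item goes to someone and changes her beliefs. We distribute these items as in a private three-party protocol, so that they enforce the computation and reveal nothing beyond what we intend. Together with a gadget on six items, this makes iEF lotteries encode the stationary distributions of an exponentially large controlled Markov chain.

### 1.2 Further related work

The algorithms in [6] concern matching instances, where each agent receives one item and there are only polynomially many iEF constraints. We do not use those algorithms. (Their polynomial running time should be treated with caution: the edge-pair matching subroutine, as defined there, contains the NP-hard quadratic assignment problem.)

Other prominent existence problems for additive valuations lie in the polynomial hierarchy. The existence of an envy-free and Pareto-optimal allocation is $\Sigma_2^p$-complete [9], even for a constant number of agents [5]. The existence of a maximin share allocation is $\Delta_2^p$-complete [11]. Among problems on lotteries, envy-free decomposability of a random assignment is NP-complete [15], while ex-ante envy-freeness can be combined with ex-post envy-freeness up to one item in polynomial time [3]. Epistemic envy-freeness [2] also exploits ignorance about the other bundles, but the alternative allocation that reassures an agent needs no justification of its own.

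Our proofs borrow several tools. We use the characterization of exponential time by alternating space [8]. Private computation with an honest majority originates in work such as [4]. The gate equation (2) below is the standard one for replicated secret sharing, as in [1, 10], and certifying a computation through consistent views is an idea of Ishai et al. [14]. The variable gadget in Section 6.2 is of a kind familiar from hardness proofs for max-min allocation (see, e.g., [7]). A conceptual precedent is the EXP-completeness of logics with common knowledge [12].

## 2 Preliminaries

An instance has $n\ge2$ agents, a set $\mathcal I$ of $m$ items, and additive valuations $v_i$. An allocation $A=(A_1,\dots,A_n)$ is an ordered partition of $\mathcal I$. It is *proportional* if $v_i(A_i)\ge v_i(\mathcal I)/n$ for all $i$.

For $\alpha\in(0,1]$, a lottery $\mathbf Q$ over allocations is *$\alpha$-iEF* if
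$$v_i(S)\ge\alpha\,\mathbb E_{A\sim\mathbf Q}[v_i(A_k)\mid A_i=S]$$
for all agents $i,k$ and every bundle $S$ that $i$ receives with positive probability. It is *iEF* if it is $1$-iEF. The condition is linear in $\mathbf Q$:
$$\sum_{A:A_i=S}\mathbf Q(A)\bigl(v_i(S)-\alpha v_i(A_k)\bigr)\ge0\qquad\text{for all }i,k,S.\tag{1}$$

Summing the defining inequality over $k$ gives the following fact, proved in [6] for $\alpha=1$.

**Lemma 2.1.** *Every allocation in the support of an $\alpha$-iEF lottery satisfies $v_i(A_i)\ge\alpha v_i(\mathcal I)/n$ for all $i$.*

We will often change what an agent observes. The next lemma says when this is harmless.

**Lemma 2.2.** *Let $t$ and $\sigma'$ be random variables with finite ranges. Let $\sigma$ be a function of $t$, and let $D$ be a real-valued function of $t$.*

*(a) If $\sigma$ is a function of $\sigma'$ and $\mathbb E[D\mid\sigma']\ge0$, then $\mathbb E[D\mid\sigma]\ge0$.*

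*(b) If the law of $\sigma'$ given $t$ depends only on $\sigma(t)$, and $\mathbb E[D\mid\sigma]\ge0$, then $\mathbb E[D\mid\sigma']\ge0$.*

*Proof.* Part (a) is the tower rule. For (b), write $\Pr[\sigma'=y\mid t]=k(y\mid\sigma(t))$. Then
$$\mathbb E[D\,\mathbf 1_{\sigma'=y}]=\sum_xk(y\mid x)\,\mathbb E[D\,\mathbf 1_{\sigma=x}]\ge0.\qquad\square$$

The size of a circuit counts its inputs and its gates. Indices in $\{1,2,3\}$ are taken modulo 3.

## 3 Computing interim envy-free lotteries

We begin with the upper bounds against which our lower bounds should be compared.

**Theorem 3.1.** *iEF-EXISTENCE can be solved in time $n^{O(m)}$ times a polynomial in the input length, and so belongs to EXP. Let $K=n^22^m$ and $V=\max\{1,\max_iv_i(\mathcal I)\}$. If an iEF lottery exists, then there is one with at most $K$ allocations in its support, each of probability at least $(KV)^{-K}$.*

*Proof.* The iEF lotteries form a polytope in $n^m$ variables. Besides non-negativity, it has at most $K$ constraints, namely (1) for $i\ne k$ and normalization. Linear programming gives the time bound.

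The positive coordinates of a vertex solve a nonsingular integer system of order at most $K$, with coefficients of absolute value at most $V$. Its determinant has absolute value at most $(KV)^K$, and Cramer's rule completes the proof. $\square$

**Theorem 3.2.** *For fixed $n$ and 0/1 valuations, iEF-EXISTENCE is in P.*

*Proof.* There are at most $2^n$ types of items. Let $t$ record how many items of each type each agent gets, and let $\sigma_i$ be agent $i$'s part of this record. The difference $D_{ik}=v_i(A_i)-v_i(A_k)$ is a function of $t$. The conditions $\mathbb E[D_{ik}\mid\sigma_i]\ge0$ on the law of $t$ form a linear program of polynomial size.

By Lemma 2.2(a), every iEF lottery gives a solution. Conversely, draw $t$ from a solution, and then draw an allocation with record $t$ uniformly at random. The law of $A_i$ given $t$ depends only on $\sigma_i$, so this lottery is iEF by Lemma 2.2(b). $\square$

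**Theorem 3.3.** *For fixed $n$ and rational $\varepsilon\in(0,1)$, there is a polynomial-time algorithm that either finds a $(1-\varepsilon)$-iEF lottery or correctly reports that no iEF lottery exists. The support size of the lottery is bounded in terms of $n$ and $\varepsilon$ only.*

*Proof.* Scale each nonzero valuation to have total value 1. Define the weight $w=\sum_iv_i$, so that $w(\mathcal I)\le n$. Set
$$\gamma=\frac{\varepsilon}{2n},\qquad\eta=\frac{\gamma}{4n},\qquad C=(\lfloor1/\eta\rfloor+1)^n,\qquad\Delta=\frac{\gamma}{4C}.$$

Call an item *small* if its weight is at most $\eta\Delta$, and *large* otherwise. Divide the small items into at most $C$ classes, so that each class has a vector $d\in[0,1]^n$ with $d_iw(g)\le v_i(g)\le(d_i+\eta)w(g)$ for all its items $g$ and all $i$. Greedily split each class $J$ into $N_J$ *chunks* of weight in $[\Delta,(1+\eta)\Delta]$ and a remainder of weight below $\Delta$.

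The number of large items, chunks, and remainders is bounded in terms of $n$ and $\varepsilon$. The algorithm solves (1), with $\alpha=1-\varepsilon$, over the allocations that split no chunk and no remainder. It remains to show that this program is feasible whenever an iEF lottery $\mathbf Q$ exists.

Draw $A\sim\mathbf Q$ and form $A'$ as follows. Large items stay with their owners, and remainders go to agent 1. Independently for each class with $N_J\ge1$, let $f_k=w(A_k\cap J)/w(J)$. Place the chunks in uniformly random order at the points $\theta,\theta+1,\dots,\theta+N_J-1$, where $\theta$ is uniform in $[0,1)$. Cut $[0,N_J)$ into consecutive intervals of lengths $f_kN_J$, and give agent $k$ the chunks in her interval.

Agent $k$ gets $\lfloor f_kN_J\rfloor$ or $\lceil f_kN_J\rceil$ chunks, with mean $f_kN_J$, and they form a uniformly random set of that size. Hence the law of $A'_k$ given $A$ depends only on $A_k$.

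If she gets $h$ chunks of $J$, then $w(A'_k\cap J)-h\Delta$ and $w(A_k\cap J)-f_kN_J\Delta$ both lie in $[0,\eta w(J)+\Delta]$. So her weight in $J$ changes by at most $\eta w(J)+2\Delta$. This bound also holds when $N_J=0$. By the choice of the classes, the value of her part of $J$ to any agent changes by at most $2\eta w(J)+2\Delta$. Summing over the classes,
$$|v_i(A'_k)-v_i(A_k)|\le2\eta n+2C\Delta=\gamma.$$

If $v_i\neq0$, then $\varepsilon v_i(A_i)\ge2\gamma$ by Lemma 2.1. Therefore, for every $i$ and $k$,
$$v_i(A'_i)-(1-\varepsilon)v_i(A'_k)\ge(1-\varepsilon)\bigl(v_i(A_i)-v_i(A_k)\bigr).$$
By Lemma 2.2(b), the right-hand side has non-negative expectation given $A'_i$. $\square$

## 4 Interim envy-freeness vs. stationarity

In this section we allow negative values, private messages to the agents, and restrictions on the possible outcomes. All three will be removed in Section 5.

### 4.1 Rule systems

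A *rule system* is a set $\mathcal R\subseteq Z^3$ recognized by a Boolean circuit, where $Z=\{0,1\}^N$ is the set of *positions*. Its size is the size of the circuit. We write a rule $(z_1,z_2,z_3)\in\mathcal R$ as $z_3\to(z_1,z_2)$, and call $z_3$ its *head* and $z_1,z_2$ its *successors*.

A set $W\subseteq Z$ is *closed* if it is nonempty and each of its elements is the head of a rule with both successors in $W$. For a distribution $\rho$ over $\mathcal R$, let $\rho_i$ be the law of $z_i$. We call $\rho$ *stationary* if $2\rho_3=\rho_1+\rho_2$.

**Lemma 4.1.** *If $\rho$ is stationary, the support of $\rho_3$ is closed. If a closed set exists, so does a stationary distribution.*

*Proof.* The supports of $\rho_1$ and $\rho_2$ lie in that of $\rho_3$, which proves the first claim. For the second, choose for each $z$ in a closed set $W$ a rule with head $z$ and successors in $W$. Moving to either successor with probability $1/2$ defines a finite Markov chain. Draw $z$ from an invariant distribution of this chain and output its chosen rule. $\square$

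**Lemma 4.2.** *Let $p$ be a polynomial with $p(\ell)\ge\ell$, and let $L$ be decidable in deterministic time $2^{O(p(\ell))}$. Given a word $x$, one can compute in polynomial time a rule system of size $O(p(|x|))$ that has a closed set if and only if $x\in L$.*

*Proof.* By [8], deterministic time $2^{O(p)}$ equals alternating space $O(p)$. Take a one-tape alternating machine for $L$ that uses space $O(p)$. We may assume that each non-halting configuration $c$ has two successors $c_0,c_1$, possibly equal. Encode configurations with a constant number of bits per cell, using $N'=O(p(|x|))$ bits in total.

The set of configurations that accept within $h$ steps grows with $h$ and has stabilized by $H=2^{N'}$. The positions encode pairs $(c,h)$ with $0\le h\le H$. Let $z^*=(c_{\rm init},H)$. The rules are:

- $(c,h)\to((c_0,h-1),(c_1,h-1))$, if $c$ is universal and $h\ge1$;
- $(c,h)\to((c_b,h-1),(c_b,h-1))$ for $b\in\{0,1\}$, if $c$ is existential and $h\ge1$;
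- $(c,h)\to(z^*,z^*)$, if $c$ is an accepting halting configuration.

Transitions are local and counters can be decremented by linear-size circuits, so a circuit of size $O(N')$ recognizes these rules.

If $x\in L$, the pairs $(c,h)$ such that $c$ accepts within $h$ steps form a closed set. Conversely, let $W$ be closed. By induction on $h$, if $(c,h)\in W$ then $c$ accepts within $h$ steps. An element of $W$ with the smallest counter must use a rule of the third kind. Hence $z^*\in W$ and $x\in L$. $\square$

### 4.2 A gadget with six items

Let $G=\{a,b,c,d,e,f\}$. Table 1 defines additive functions $u_1,u_2,u_3$ on $G$. They satisfy $u_i(G)=0$ and $|u_i(S)|\le18$ for all $S\subseteq G$. Table 2 defines six allocations of $G$.

**Table 1.** The values in the gadget.

| | $a$ | $b$ | $c$ | $d$ | $e$ | $f$ |
|---|---|---|---|---|---|---|
| $u_1$ | 1 | −1 | −3 | 2 | 3 | −2 |
| $u_2$ | −5 | 0 | −13 | 4 | 2 | 12 |
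| $u_3$ | −1 | −8 | −2 | 2 | 7 | 2 |

**Table 2.** The six allocations and the values of their three bundles. The last column lists the arcs $i\to k$ with $i\ne k$ and $u_i(B_k)\ge0$.

| | $B_1,B_2,B_3$ | $u_1$ | $u_2$ | $u_3$ | arcs |
|---|---|---|---|---|---|
| $B^0$ | $a,\ be,\ cdf$ | (1, 2, −3) | (−5, 2, 3) | (−1, −1, 2) | 1→2, 2→3 |
| $B^1$ | $ad,\ be,\ cf$ | (3, 2, −5) | (−1, 2, −1) | (1, −1, 0) | 1→2, 3→1 |
| $B^2$ | $a,\ bde,\ cf$ | (1, 4, −5) | (−5, 6, −1) | (−1, 1, 0) | 1→2, 3→2 |
| $B^3$ | $a,\ bef,\ cd$ | (1, 0, −1) | (−5, 14, −9) | (−1, 1, 0) | 1→2, 3→2 |
| $B^4$ | $aef,\ b,\ cd$ | (2, −1, −1) | (9, 0, −9) | (8, −8, 0) | 2→1, 3→1 |
| $B^5$ | $ae,\ b,\ cdf$ | (4, −1, −3) | (−3, 0, 3) | (6, −8, 2) | 2→3, 3→1 |

In no row do the arcs form a cycle. This gives the following lemma, which will stop the agents from exchanging roles.

**Lemma 4.3.** *If $B$ appears in Table 2 and a permutation $\pi$ satisfies $u_i(B_{\pi(i)})\ge0$ for all $i$, then $\pi$ is the identity.*

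The *states* of a rule system $\mathcal R$ are the tuples $t=(B,z_1,z_2,z_3)$ of the following two kinds:

- $(B^0,z_1,z_2,z_3)$, where $z_3\to(z_1,z_2)$ is a rule;
- $(B^j,z,z,z)$, where $1\le j\le5$ and $z\in Z$.

In state $t$, agent $i$ observes the *signal* $\sigma_i(t)=(B_i,z_i)$. A distribution $\mu$ over states is *iEF* if $\mathbb E_\mu[u_i(B_i)-u_i(B_k)\mid\sigma_i]\ge0$ for all $i,k$.

**Lemma 4.4.** *Let $\mu$ be an iEF distribution over states. Then $B=B^0$ has positive probability, and the law $\rho$ of $(z_1,z_2,z_3)$ given $B=B^0$ is stationary. In every state in the support of $\mu$, the position $z_3$ lies in the support of $\rho_3$. Conversely, if a stationary distribution exists, so does an iEF distribution over states.*

*Proof.* Fix $z\in Z$. Let $\lambda_i=\mu(B=B^0,\ z_i=z)$ for $i\le3$, and let $\mu_j=\mu(B^j,z,z,z)$ for $1\le j\le5$. Exactly six pairs of an agent and her bundle occur in more than one row of Table 2. For each, we write down one iEF condition for the signal consisting of that bundle and $z$.

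| agent | bundle | compared with agent | condition |
|---|---|---|---|
| 3 | $cdf$ | 1 | $3\lambda_3-4\mu_5\ge0$ |
| 2 | $b$ | 1 | $3\mu_5-9\mu_4\ge0$ |
| 3 | $cd$ | 2 | $8\mu_4-\mu_3\ge0$ |
| 1 | $a$ | 2 | $\mu_3-\lambda_1-3\mu_2\ge0$ |
| 3 | $cf$ | 1 | $\mu_2-\mu_1\ge0$ |
| 2 | $be$ | 3 | $3\mu_1-\lambda_2\ge0$ |

Together they say that
$$2\lambda_3\ \ge\ \tfrac83\mu_5\ \ge\ 8\mu_4\ \ge\ \mu_3\ \ge\ \lambda_1+3\mu_2\ \ge\ \lambda_1+3\mu_1\ \ge\ \lambda_1+\lambda_2.$$
Thus $\lambda_3>0$ whenever some state with $z_3=z$ has positive probability. In particular, $\mu(B=B^0)>0$. When summed over $z$, both ends of the chain equal $2\mu(B=B^0)$. So every inequality is an equality, and $\rho$ is stationary.

Conversely, let $\rho$ be stationary. Give the states of the first kind the weights $\rho$, define the weights $\mu_j$ by equality in the chain, and normalize. The six listed conditions then hold with equality.

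For each of these six signals, the agent's own bundle has some value $u\ge0$, and one other agent's bundle has expected value $u$. Since $u_i(G)=0$, the remaining agent's bundle has expected value $-2u\le u$. The other bundles are $ad$, $aef$, $ae$ for agent 1 and $bde$, $bef$ for agent 2. Each occurs in one row of Table 2, and in that row its holder envies nobody. $\square$

## 5 Interim envy-freeness with three agents

This section proves our main results.

**Theorem 5.1.** *For every fixed $n\ge3$, iEF-EXISTENCE is EXP-complete. For $n=3$, this holds even if the valuations agree on all but six items. Moreover, there is a constant $\beta>0$ such that no deterministic Turing machine solves the three-agent problem in time $2^{\beta m}$ times a polynomial in the input length.*

**Theorem 5.2.** *For arbitrarily large $m$, there is an instance with three agents and $m$ items that has an iEF lottery and has the following property. Every iEF lottery has $2^{\Omega(m)}$ allocations in its support, and one of them has probability $2^{-2^{\Omega(m)}}$.*

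**Theorem 5.3.** *Suppose that a polynomial-time randomized algorithm, on every three-agent instance that has an iEF lottery, outputs with probability at least $2/3$ an allocation in the support of some iEF lottery. Then EXP = BPP.*

All three follow from the next lemma, which turns the states of Section 4 into ordinary allocations.

**Lemma 5.4.** *From a rule system of size $s$, one can compute in polynomial time a three-agent instance with $O(s)$ items and positive integer valuations that agree on all but six items. There is also a polynomial-time map $A\mapsto t(A)$ from proportional allocations to states, such that the images of the iEF lotteries are exactly the iEF distributions over states.*

### 5.1 Verifying a state privately

Encode a signal $(B_i,z_i)$ by $6+N$ bits, the first six being the indicator vector of $B_i$. A state is determined by its three signals. Let $C$ be a circuit of size $O(s)$, made of NAND gates, that accepts exactly the triples of signals of states. Its output wire $o$ leaves its last gate.

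Introduce three Boolean variables $y_1,y_2,y_3$ (*shares*) for each wire $y$, and three variables $r_1,r_2,r_3$ (*masks*) for each gate. Let $X_j$ be the set of variables with index $j$, and let $X=X_1\cup X_2\cup X_3$. The *view* of agent $i$ is the restriction of an assignment to $X\setminus X_i$.

Let $\Phi_i$ be the following system of equations over $\mathbb F_2$. It involves only the view of agent $i$.

- For each input wire $y$ that belongs to $\sigma_{i+1}$: $\ y_{i+1}=0$.
- For each gate with incoming wires $p,q$, outgoing wire $y$, and masks $r_1,r_2,r_3$:
$$y_{i+1}=1+p_{i+1}q_{i+1}+p_{i+1}q_{i+2}+p_{i+2}q_{i+1}+r_{i+1}+r_{i+2}.\tag{2}$$
- For the output wire: $\ o_{i+1}=1$.

A *transcript* is an assignment to $X$ that satisfies $\Phi_1$, $\Phi_2$, and $\Phi_3$. From her view, agent $i$ reads a string $\sigma_i$, whose bit on the input wire $y$ is $y_{i+1}+y_{i+2}$.

**Lemma 5.5.** *(a) The three strings read from a transcript are the signals of a state.*

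*(b) For each state $t$ there is a distribution over the transcripts with state $t$ under which, for every $i$, the law of agent $i$'s view depends only on $\sigma_i(t)$.*

*Proof.* (a) Write $\bar y=y_1+y_2+y_3$. On an input wire of $\sigma_i$ we have $y_i=0$, so $\bar y$ is the bit that agent $i$ reads. Adding (2) over $i=1,2,3$, the masks cancel and each of the nine products $p_jq_k$ appears once. Hence $\bar y=1+\bar p\bar q$. So the sums $\bar y$ are the wire values of $C$. Since $\bar o=1$, the circuit accepts.

(b) For each input wire $y$ of $\sigma_j$, set $y_j=0$, choose $y_{j+1}$ uniformly, and set $y_{j+2}$ so that $\bar y$ is the corresponding bit of $\sigma_j(t)$. Choose all masks uniformly, with all choices independent. Compute the remaining shares by (2).

Consider the view of agent $i$. On her own input wires, its law depends only on $\sigma_i(t)$. On an input wire of another agent, she sees a zero and one independent uniform bit.

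Now take the gates in order. At each gate she sees $r_{i+1},r_{i+2},y_{i+1},y_{i+2}$. The equation for $y_{i+2}$ contains the fresh mask $r_i$. So $(r_{i+1},r_{i+2},y_{i+2})$ is uniform given all earlier variables. By (2), the share $y_{i+1}$ is a function of this triple and her earlier view. Hence the law of her whole view depends only on $\sigma_i(t)$.

It remains to satisfy the output equations. Since $t$ is a state, $\bar o=1$. For each $i$, the event $o_1=o_2=o_3=1$ therefore coincides with the event $o_{i+1}=o_{i+2}=1$, which is determined by the view of agent $i$. It has probability $1/4$, because the last masks make $(o_{i+1},o_{i+2})$ uniform. Conditioning on this event gives the required distribution. $\square$

### 5.2 From transcripts to allocations

We now prove Lemma 5.4. We first represent transcripts by partitions, and then choose valuations under which every proportional allocation yields such a partition.

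**Core items.** The core items are the elements of $H=G\cup X$. Write $\tau_1=a$, $\tau_2=b$, $\tau_3=c$, so that $\tau_i\in B_i$ in every state.

A transcript whose state has allocation $B$ defines a partition $(S_1,S_2,S_3)$ of $H$, as follows. The set $S_i$ contains $B_i$. A variable in $X_j$ goes to $S_{j+1}$ if its value is 1, and to $S_{j+2}$ if its value is 0. Note that $S_i$ and the view of agent $i$ determine each other.

Call a set $S\subseteq H$ *legal* if it contains some $\tau_i$ and, for each $i$ with $\tau_i\in S$, the following hold.

1. $S\cap X_i=\emptyset$.
2. The view that sets $x\in X_{i+2}$ to 1 exactly when $x\in S$, and sets $x\in X_{i+1}$ to 1 exactly when $x\notin S$, satisfies $\Phi_i$.
3. Each of $d,e,f$ lies in $S$ exactly when its bit in the string $\sigma_i$ read from this view is 1.

The three sets defined by a transcript are legal. Conversely, take a partition of $H$ into three legal sets. Each contains exactly one $\tau_i$, and we call that set $S_i$. By condition 1, a variable of $X_j$ lies in $S_{j+1}$ or $S_{j+2}$, so the two views that contain it give it the same value. By condition 2, these values form a transcript. By condition 3 and Lemma 5.5(a), the partition defined by this transcript is $(S_1,S_2,S_3)$.

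Legality is expressed by $\ell=O(s)$ clauses $K_1,\dots,K_\ell$ of bounded width in the variables "$g\in S$", with no variable repeated within a clause. One clause is $\tau_1\vee\tau_2\vee\tau_3$. Each of the others contains a literal $\neg\tau_i$ and at least one more literal.

**Slack and padding items.** Suppose that $K_j$ has $n_j^+$ positive and $n_j^-$ negative literals. In any partition of $H$ into three sets, the numbers of literals of $K_j$ that the three sets make true add up to $n_j^++2n_j^-$. By the form of the clauses, this is at least 3. Add a set $Y_j$ of $n_j^++2n_j^--3$ *slack* items.

Let $m_0$ be the number of core and slack items, and add $2m_0$ *padding* items. This completes the item set $\mathcal I$, with $m=3m_0=O(s)$.

**Valuations.** For $S\subseteq\mathcal I$ and $j\le\ell$, let $\mathrm{true}_j(S)$ be the number of literals of $K_j$ that $S\cap H$ makes true. Define
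$$\varphi_j(S)=\mathrm{true}_j(S)-1-|S\cap Y_j|\quad(j\le\ell),\qquad\varphi_{\ell+1}(S)=|S|-m_0.$$
Each $\varphi_j$ is integer-valued, and is a constant plus an additive function $w_j$ with item weights in $\{-1,0,1\}$. It sums to zero over the three bundles of any allocation. Hence $\varphi_j(S)=w_j(S)-w_j(\mathcal I)/3$, and $|\varphi_j(S)|\le2m$.

Let $M=2m+100$, and extend $u_i$ by zero outside $G$. Set
$$w=\sum_{j=1}^{\ell+1}M^jw_j,\qquad\varphi=\sum_{j=1}^{\ell+1}M^j\varphi_j,\qquad v_i=w+u_i.$$
Every item has $w(g)\ge M^{\ell+1}/2>18$, so all values are positive. They have $O(s\log s)$ bits, and the valuations agree outside $G$. Furthermore,
$$v_i(S)-v_i(\mathcal I)/3=\varphi(S)+u_i(S).\tag{3}$$

**From lotteries to states.** Let $A$ be proportional. By (3), $\varphi(A_i)\ge-18$. Since $\varphi(A_i)$ is a multiple of $M$, it is non-negative. The three numbers $\varphi(A_i)$ sum to zero, so they all vanish.

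It follows that $\varphi_j(A_i)=0$ for every $j$. Otherwise, the first nonzero $\varphi_j(A_i)$ would be divisible by $M>2m$. Thus $\mathrm{true}_j(A_i)\ge1$ for all $j\le\ell$, and each $A_i\cap H$ is legal.

So there are a transcript and a permutation $\pi$ with $A_i\cap H=S_{\pi(i)}$. Let $t(A)$ be the state of this transcript, and let $B$ be its allocation of $G$. By (3), $u_i(B_{\pi(i)})\ge0$ for all $i$, so $\pi$ is the identity by Lemma 4.3. Consequently $\sigma_i(t(A))$ is a function of $A_i$, and
$$v_i(A_i)-v_i(A_k)=u_i(B_i)-u_i(B_k).\tag{4}$$
By Lemmas 2.1 and 2.2(a), the image of an iEF lottery is an iEF distribution over states.

**From states to lotteries.** Draw $t$ from an iEF distribution over states, and then draw a transcript as in Lemma 5.5(b). Give agent $i$ the set $S_i$, exactly $\mathrm{true}_j(S_i)-1$ items of each $Y_j$, and enough padding items to have $m_0$ items in total. These numbers are non-negative, depend only on $S_i$, and use up all the items. Split each $Y_j$ and the set of padding items uniformly and independently, subject to these numbers.

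The resulting allocation has $\varphi(A_i)=0$ for all $i$. Since $u_i(B_i)\ge0$, it is proportional. It has $t(A)=t$ and satisfies (4).

Given the transcript, agent $i$ receives $S_i$ together with independent uniformly random subsets whose sizes depend only on $S_i$. By Lemma 5.5(b), the law of $A_i$ given $t$ therefore depends only on $\sigma_i(t)$. Lemma 2.2(b) shows that the lottery is iEF. This proves Lemma 5.4. $\square$

### 5.3 Proofs of the theorems

*Proof of Theorem 5.1.* Membership in EXP is Theorem 3.1. By Lemmas 4.1, 4.4, and 5.4, the instance built from a rule system has an iEF lottery if and only if the system has a closed set. Lemma 4.2 now gives EXP-hardness for $n=3$.

For $n>3$, add $n-3$ agents and $n-3$ items. The new agents value each new item at 1 and each old item at 0. The old agents value each new item at $w(\mathcal I)/3$, so their proportional shares do not change.

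In a proportional allocation, each new agent gets exactly one new item. As before, (3) gives $\varphi(A_i)\ge0$, that is, $w(A_i)\ge w(\mathcal I)/3$, for each old agent. Since $w$ is positive, the old agents hold all old items. In such an allocation, a new agent neither envies nor is envied. So the iEF lotteries of the two instances correspond to each other.

Finally, by the time hierarchy theorem [13], some language is decidable in time $O(2^{3|x|})$ but not in time $O(2^{|x|})$. By Lemmas 4.2 and 5.4, it reduces in polynomial time to three-agent instances with $m\le c_0|x|$, for a constant $c_0$. With $\beta=1/(2c_0)$, an algorithm as in the statement would decide the language in time $2^{|x|/2}|x|^{O(1)}$, a contradiction. $\square$

*Proof of Theorem 5.2.* Identify $Z$ with $\{0,\dots,2^N-1\}$, and take the rules $z\to(z+1\bmod2^N,\ 0)$. This system has size $\Theta(N)$, and $Z$ is closed. The instance of Lemma 5.4 therefore has $m=\Theta(N)$ items and an iEF lottery.

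Any iEF lottery yields a stationary distribution $\rho$ as in Lemma 4.4. Stationarity gives $2\rho_3(z)=\rho_3(z-1)$ for $z\ge1$. Thus $\rho_3(z)=2^{-z}\rho_3(0)>0$ for all $z$. So at least $2^N$ states, and hence at least $2^N$ allocations, have positive probability. The state with $B=B^0$ and $z_3=2^N-1$ has positive probability at most $2^{1-2^N}$, and so does some allocation mapped to it. $\square$

*Proof of Theorem 5.3.* Let $L\in\mathrm{EXP}$. Given $x$, apply Lemma 4.2 to $L$ and to its complement. Pad the positions to equal length, and form the disjoint union of the two systems by adding a bit that names the system. Exactly one of the two parts has a closed set, and every closed set of the union lies in that part.

The instance of Lemma 5.4 thus has an iEF lottery. If $A$ is in the support of any iEF lottery, then the position $z_3$ of $t(A)$ lies in a closed set, by Lemmas 4.4 and 4.1. Its extra bit tells us whether $x\in L$. $\square$

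## 6 Interim envy-freeness with many agents

When the number of agents is unbounded, additional agents can verify the computation, and secret sharing is no longer needed. Both reductions in this section start from a symmetric form of stationarity.

A *marked rule* is a tuple $(j,z_1,z_2,z_3)$ such that $j\in\{1,2,3\}$ and $z_j\to(z_{j+1},z_{j+2})$ is a rule.

**Lemma 6.1.** *(a) If a closed set exists, then some distribution over marked rules has $\Pr[j=i\mid z_i]=1/3$ for each $i$.*

*(b) If some distribution over marked rules has $\Pr[j=i\mid z_i]>0$ almost surely for each $i$, then a closed set exists.*

*Proof.* (a) Choose $j$ uniformly, and independently choose the rule from a stationary $\rho$. Then $\Pr[j=i,\ z_i=z]=\rho_3(z)/3$, while
$$\Pr[j\ne i,\ z_i=z]=(\rho_1(z)+\rho_2(z))/3=2\rho_3(z)/3.$$

(b) Every position of a marked rule in the support is the head of a marked rule in the support. So these heads form a closed set. $\square$

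By introducing a variable for each gate of a circuit, we can compute a CNF formula whose satisfying assignments are in bijection with the marked rules. It may include variables for polynomially many further bits, each computed from the marked rule by a polynomial-size circuit. We call it a *formula for the marked rules*.

### 6.1 0/1 valuations

**Theorem 6.2.** *When $n$ is part of the input, iEF-EXISTENCE is EXP-complete even for 0/1 valuations.*

Say that an agent *approves* the items she values at 1. A *restricted instance* is a 0/1 instance in which each agent $i$ also has:

- a set $P_i$ of *permitted* items, all of which she approves;
- a *tag* in $P_i$, which no other agent approves;
- an integer *quota* $\theta_i\ge1$, where $\sum_i\theta_i=m$.

An allocation is *valid* if $A_i\subseteq P_i$ and $|A_i|=\theta_i$ for all $i$.

**Lemma 6.3.** *From a restricted instance, one can compute in polynomial time an ordinary 0/1 instance that has an iEF lottery if and only if the restricted instance has an iEF lottery over valid allocations.*

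*Proof.* For each agent $i$ and each item $g\notin P_i$ that she approves, add a *watcher* and a new item. The watcher has quota 1 and approves the new item, the tag of $i$, and $g$. Nobody else approves the new item. Let $n_1$ be the number of agents so far, let $q$ be the largest quota, and let $R=qn_1$.

Add $R$ *filler agents* and an array of *filler items* with $R$ rows and $q$ columns. Filler agents approve exactly the filler items. Every other agent, with quota $\theta$, also approves the first $\theta$ columns. Note that $\theta R/(R+n_1)>\theta-1$ for $1\le\theta\le q$.

In a proportional allocation, each filler agent therefore gets at least $q$ filler items, which uses them all. Each other agent gets at least her quota of approved items, and this uses all remaining items. So she gets exactly her quota, and approves everything she gets. In particular, each watcher holds just her new item, and each tag is with its owner.

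The iEF condition of the watcher of $(i,g)$ towards agent $i$ now reads $1\ge1+\Pr[g\in A_i]$. Hence an iEF lottery restricts to an iEF lottery over valid allocations.

Conversely, extend an iEF lottery over valid allocations by giving each watcher her new item and each filler agent a fixed row. Every agent values a row exactly as much as her own bundle. A watcher's item is worthless to everyone else, and filler agents value only the rows. The watcher of $(i,g)$ values each original bundle at most 1, because $g$ is never with the tag of $i$. So the extended lottery is iEF. $\square$

*Proof of Theorem 6.2.* A *test* on a set $X$ of Boolean variables is a triple $(U,\Lambda,\kappa)$, where $U\subseteq X$, $\Lambda$ is a set of literals, and $\kappa$ is an integer with $0\le\kappa\le|\Lambda|$. A random assignment *passes* the test if, conditioned on the values of $U$, the expected number of true literals in $\Lambda$ is at most $\kappa$.

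Take a formula for the marked rules that has, for each $i$, three separate variables equal to $\mathbf 1_{j\ne i}$. Let $X$ be its set of variables. We use the following tests.

- For each clause with $k$ literals, $U$ is its set of variables, $\Lambda$ is the set of negations of its literals, and $\kappa=k-1$. This test says that the clause always holds.
- For each $i\in\{1,2,3\}$, $U$ is the set of bits of $z_i$, $\Lambda$ consists of the three variables equal to $\mathbf 1_{j\ne i}$, and $\kappa=2$. This test says that $\Pr[j=i\mid z_i]\ge1/3$.

By Lemma 6.1, some random assignment passes all tests if and only if a closed set exists. By adding the trivial test $(X,\emptyset,0)$, we ensure that every variable lies in the set $U$ of some test. We now express the tests by a restricted instance.

**Agents and items.** There is one agent called the *board*, and one *observer* for each test. For each variable $x$, let $h_1$ be the board and let $h_2,\dots,h_r$ be the observers whose tests have $x\in U$. Add *keepers* $k_1,\dots,k_r$ and form the cycle
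$$h_1,k_1,h_2,k_2,\dots,h_r,k_r,h_1,$$
with indices modulo $r$. Create an item $x_l^-$ for the edge $h_lk_l$ and an item $x_l^+$ for the edge $k_lh_{l+1}$. Each of these items is permitted exactly to the endpoints of its edge. We call $x_r^+$ the item of the literal $x$, and $x_1^-$ the item of $\neg x$.

Every agent has a tag. With $D=2|X|+1$, each observer also has a *stack* of $D$ items, and the board has a stack of $2D$ items. Tags and stacks are permitted only to their owners. The quota is 2 for a keeper, $1+D+|U|$ for an observer, and $1+2D+|X|$ for the board. These quotas add up to the number of items.

**Approvals.** Besides their permitted items, the agents approve only the following.

- A keeper of $x$ approves all $2r$ items on the cycle of $x$, and one stack item of each of $h_1,\dots,h_r$.
- The observer of $(U,\Lambda,\kappa)$, with quota $\theta$, approves the items of the literals in $\Lambda$, and $\theta-\kappa$ items of the board's stack. Note that $0\le\theta-\kappa\le2D$.

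**Correctness.** In a valid allocation, keeper $k_l$ holds her tag and one of $x_l^-,x_l^+$. Let $b_l=1$ if she holds $x_l^-$, and $b_l=0$ otherwise. Her own value is 2, and she values the bundle of $h_{l+1}$ at $1+b_l+(1-b_{l+1})$. In an iEF lottery, $b_l=1$ must therefore imply $b_{l+1}=1$. So all the $b_l$ are equal, and we take their common value as the value of $x$.

Conversely, every assignment to $X$ defines a valid allocation in this way. In it, each of $h_1,\dots,h_r$ holds exactly one item of the cycle of $x$, and the board holds the items of the true literals.

In these allocations, a keeper values every bundle at most 2, and the board values every other bundle at most 1. An observer values the bundle of a keeper at most 1 and that of another observer at 0. So the only iEF conditions that can fail are those of observers towards the board.

An observer's bundle and the values of her set $U$ determine each other. Her own value is $\theta$, and her value for the board's bundle is $\theta-\kappa$ plus the number of true literals in $\Lambda$. Her iEF condition is therefore exactly her test. Lemmas 4.2 and 6.3 and Theorem 3.1 complete the proof. $\square$

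### 6.2 Approximate interim envy-freeness

An approximately fair lottery can withhold a constant fraction of an agent's items, and so hide information from her. We counter this by encoding her signal with a Reed–Solomon code.

**Theorem 6.4.** *When $n$ is part of the input, it is EXP-hard to distinguish instances that have an iEF lottery from instances that have no $\alpha$-iEF lottery for any $\alpha>2/3$. This holds for integer values bounded by a polynomial in $m$.*

*Proof.* Take a rule system and a prime $p$ with $2N\le p\le4N$. For $z\in\{0,1\}^N$, let $F_z$ be the polynomial over $\mathbb F_p$ of degree less than $N$ with coefficient vector $z$. Its values at any $N$ points determine $z$.

Take a formula for the marked rules that includes the variables $y_i=\mathbf 1_{j\ne i}$ and the *code variables* $x_{i,\xi,\zeta}=\mathbf 1_{F_{z_i}(\xi)=\zeta}$, for $i\in\{1,2,3\}$ and $\xi,\zeta\in\mathbb F_p$. Add the three clauses $T_i=(y_i\vee\neg y_i)$.

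A *use* of a literal is an occurrence of it in a clause. In addition, each code variable has one positive *code use*. Replace each variable by one copy per use. If there are several copies, force them to be equal by a cycle of implication clauses. Now each literal has at most two uses, and the literals of each clause involve distinct variables.

**The instance.** There is a *switch* item for each variable, and there are two *tickets* for each literal. Each use of a literal is assigned a different one of its tickets. Let $g_i$ be the ticket of the positive literal in $T_i$. The agents are as follows, and all unspecified values are zero.

- A *literal agent* for each literal values the switch of her variable at 2, and each of her two tickets at 1.
- A *clause agent* for each clause values the tickets of the uses in her clause at 1 each.
- *Player* $i\in\{1,2,3\}$ values the ticket of the code use of each $x_{i,\xi,\zeta}$ at 2, and values $g_i$ at $3p$.
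- Each literal agent and each player has her own *reference item*, which she values at 2 and $2p$, respectively. For each reference item, there is a *dummy* agent who values only that item, at 1.

**If a closed set exists.** Draw a marked rule as in Lemma 6.1(a), and take its assignment. Dummies get the reference items. The agent of each true literal gets the switch, and the agent of each false literal gets both her tickets. A ticket of a true literal goes to the clause agent or player of its use, and stays with the literal agent if it has no use.

A literal agent has value at least 2 and values any other bundle at most 2. A clause agent has value at least 1, and the tickets that she values but does not hold are with distinct literal agents. So literal agents, clause agents, and dummies envy nobody.

Player $i$ holds $p$ code tickets, worth $2p$, and her bundle and $z_i$ determine each other. Given her bundle, $g_i$ is with the agent of $T_i$ with probability $2/3$, and with its literal agent with probability $1/3$. These two agents hold nothing else that she values, so her expected values for their bundles are $2p$ and $p$. Every other bundle is worth at most $2p$ to her. The lottery is iEF.

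**If an $\alpha$-iEF lottery exists for some $\alpha>2/3$.** Consider any allocation in its support. By Lemma 2.1, each dummy holds her reference item. By comparison with the dummies, each literal agent has value at least $2\alpha>1$, and each player has value at least $2p\alpha$.

Set a variable to true if the agent of its positive literal holds the switch. The agent of a false literal then lacks the switch, and so holds both her tickets. By Lemma 2.1, each clause agent holds a ticket that she values, and it must belong to a true literal. Hence the assignment satisfies all clauses and defines a marked rule $(j,z_1,z_2,z_3)$.

Exactly one literal of $T_i$ is true. So $g_i$ is with the agent of $T_i$ if $j\ne i$, and with its literal agent if $j=i$. Player $i$ thus gets value only from tickets of true code variables. She holds at most $p$ of these, and at least $\alpha p\ge N$. They specify $F_{z_i}$ at distinct points, so her bundle determines $z_i$.

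Suppose that, for some bundle she receives, we always have $j\ne i$. She would then expect the agent of $T_i$ to have value at least $3p$, while her own value is at most $2p<3p\alpha$. This is impossible. So $\Pr[j=i\mid z_i]>0$ almost surely for each $i$, and a closed set exists by Lemma 6.1(b). Lemma 4.2 completes the proof. $\square$

## 7 Open problems

Our three-agent instances use exponentially large values, and our 0/1 instances use many agents. What is the complexity of iEF-EXISTENCE for three agents and polynomially bounded values? Dynamic programming finds envy-free allocations in that setting, but an agent's beliefs depend on her whole bundle and not only on its value.

We do not know whether the factor $2/3$ in Theorem 6.4 is tight. Is there a constant $\alpha>0$ for which an $\alpha$-iEF lottery can be found in polynomial time whenever an iEF lottery exists? It would also be interesting to determine how the support size in Theorem 3.3 must depend on $\varepsilon$, since our bound is exponential in a power of $1/\varepsilon$.

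Finally, the construction of Section 5 lets a reduction verify a computation without informing the agents. It may apply to other solution concepts in which agents condition on their own part of the outcome.

## References

[1] T. Araki, J. Furukawa, Y. Lindell, A. Nof, and K. Ohara. High-throughput semi-honest secure three-party computation with an honest majority. *ACM CCS*, 2016.

[2] H. Aziz, S. Bouveret, I. Caragiannis, I. Giagkousi, and J. Lang. Knowledge, fairness, and social constraints. *AAAI*, 2018.

[3] H. Aziz, R. Freeman, N. Shah, and R. Vaish. Best of both worlds: Ex ante and ex post fairness in resource allocation. *Operations Research*, 2024.

[4] M. Ben-Or, S. Goldwasser, and A. Wigderson. Completeness theorems for non-cryptographic fault-tolerant distributed computation. *STOC*, 1988.

[5] X. Bu and B. Tao. Fair and efficient allocations: Decision problems in the gap of polynomial hierarchy. arXiv:2609.31849, 2026.

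[6] I. Caragiannis, P. Kanellopoulos, and M. Kyropoulou. On interim envy-free allocation lotteries. *Mathematics of Operations Research*, 50(4):3257–3282, 2025. Preliminary version in *EC*, 2021; arXiv:2102.07839.

[7] D. Chakrabarty, J. Chuzhoy, and S. Khanna. On allocating goods to maximize fairness. *FOCS*, 2009.

[8] A. K. Chandra, D. C. Kozen, and L. J. Stockmeyer. Alternation. *Journal of the ACM*, 28(1):114–133, 1981.

[9] B. de Keijzer, S. Bouveret, T. Klos, and Y. Zhang. On the complexity of efficiency and envy-freeness in fair division of indivisible goods with additive preferences. *ADT*, 2009.

[10] I. Giacomelli, J. Madsen, and C. Orlandi. ZKBoo: Faster zero-knowledge for Boolean circuits. *USENIX Security*, 2016.

[11] S. Gupta and S. Seetharaman. The existence of maximin share allocations is $\Delta_2^P$-complete. arXiv:2609.15841, 2026.

[12] J. Y. Halpern and Y. Moses. A guide to completeness and complexity for modal logics of knowledge and belief. *Artificial Intelligence*, 54:319–379, 1992.

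[13] J. Hartmanis and R. E. Stearns. On the computational complexity of algorithms. *Transactions of the AMS*, 117:285–306, 1965.

[14] Y. Ishai, E. Kushilevitz, R. Ostrovsky, and A. Sahai. Zero-knowledge from secure multiparty computation. *STOC*, 2007.

[15] K. Li, Y. He, and Q. Li. Envy-free decompositions of random assignments: Settling four agents, and what lies beyond. arXiv:2609.35192, 2026.

[16] T. R. Palfrey and S. Srivastava. On Bayesian implementable allocations. *Review of Economic Studies*, 54(2):193–208, 1987.
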